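# A Square-Root Law for Meta Learning via Extrapolated Proximal Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-MinibatchProx [1] learns a prior hypothesis from $n$ tasks with $K$ samples each and adapts it to a new task by a proximal update. We determine, up to one logarithmic factor, how much any meta learner can extract from such data when tasks are plentiful and the loss is convex and Lipschitz on $\mathbb R^d$. The training tasks behave as if each had $K\max\{1,\min(K,\log n)/d\}$ samples. In particular, about $\min\{M,\sqrt{dM}\}$ shots per training task are necessary and sufficient to learn a rate-optimal prior for $M$-shot test tasks.

The upper bound rests on an extrapolation theorem that needs no smoothness. Up to a small error in total variation, the distribution of a randomly weighted proximal update on nearly $K^2/d$ samples is a fixed signed combination of its distributions on at most $K$ samples.

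Sec. A states the results and compares them with earlier work. Sec. B proves the extrapolation theorem, and Sec. C analyzes the resulting algorithms. Sec. D proves the lower bounds and deduces the minimax rate.

## A Main Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### A.1 Minimax Risk of Hypothesis Transfer from Few-shot Tasks

Let the loss $\ell(u,z)$ be jointly measurable, convex and $G$-Lipschitz in $u\in\mathbb R^d$, with $\ell(0,z)$ bounded. A task $T$ is a distribution of $z$, with risk $\mathcal L_T(u)=\mathbb E_{z\sim T}\,\ell(u,z)$. Tasks are drawn from an environment $\mathcal T$. Given a prior $w$ and a sample $D_T$ with empirical risk $\mathcal L_{D_T}$, the minibatch proximal update is

$$w_T=\operatorname*{argmin}_u\ \mathcal L_{D_T}(u)+\frac\lambda2\|u-w\|^2. \tag{1}$$

With $M$ samples, Zhou et al. [1] bound its excess risk by $\frac{4G^2}{\lambda M}+\frac\lambda2\mathbb E\|w-w^*_{T,E}\|^2$, where $w^*_{T,E}$ minimizes $\mathcal L_T$. A prior within root mean square distance $V$ of these minimizers therefore gives the rate $GV/\sqrt M$. We ask when a prior of this quality can be learned from small tasks.

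Fix $0<V\le B$ and define the benchmark

$$\mathrm{OPT}(\mathcal T)=\inf\Big\{\mathbb E_{T}\mathcal L_T(u_T)\ :\ \|w\|\le B,\ \ \mathbb E_T\|u_T-w\|^2\le V^2\Big\},$$

where the infimum is over priors $w$ and maps $T\mapsto u_T$. We call $\mathcal T$ *clustered* if some choice of minimizers $u_T=w^*_{T,E}$ is feasible. In that case $\mathrm{OPT}=\mathbb E_T\min\mathcal L_T$, which is the benchmark of [1].

A *meta learner* is any randomized procedure that knows $\ell,G,V,B$. It receives $K$ samples from each of $n$ independent tasks and $M$ samples from a new task $T$, and outputs $\hat u$. The minimax excess risk is

$$\mathcal R=\sup_\ell\ \inf_{\text{meta learners}}\ \sup_{\mathcal T}\ \big\{\mathbb E\mathcal L_T(\hat u)-\mathrm{OPT}(\mathcal T)\big\}.$$

Define

$$K_{\rm eff}=K\max\Big\{1,\frac{\min\{K,\log(en)\}}{d}\Big\},\qquad \Psi_B(N)=\frac{GV}{\sqrt M}+\min\Big\{\frac{GV}{\sqrt N},\frac{GB}{\sqrt M}\Big\}.$$

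**Theorem 1.** *Let $d\ge2$, $n\ge M^2(B/V)^4$ and $\Lambda=\log(eKB/V)$. Then*

$$c\,\Psi_B(K_{\rm eff})\ \le\ \mathcal R\ \le\ C\,\Psi_B\big(\max\{K,\ K_{\rm eff}/\Lambda\}\big).$$

The proof is in Sec. D.3. The two sides differ by at most a factor $C\sqrt\Lambda$, which we do not remove in general. The condition on $n$ selects the regime where the size of the tasks is the bottleneck. There are three cases.

| Regime | $K_{\rm eff}$ | Method attaining the upper bound for large $B$ |
|---|---|---|
| $d\ge\min\{K,\log(en)\}$ | $K$ | Meta-MinibatchProx, optimal up to constants |
| $d\le\log(en)\le K$ | $K\log(en)/d$ | Meta-MinibatchProx or Algorithm 1 below |
| $d\le K\le\log(en)$ | $K^2/d$ | Meta-MinibatchProx or Algorithm 1 below |

In the first case, no data splitting, bias correction or other modification improves the worst-case rate of the method of [1]. The other two cases give a square-root law. If $B/V$ is large and $K\ll M$, attaining the rate $GV/\sqrt M$ requires

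$$K\gtrsim\sqrt{dM}\qquad\text{and}\qquad \log n\gtrsim dM/K,$$

and these conditions suffice once $d$ is replaced by $d\Lambda$. The gain therefore needs exponentially many tasks, for every algorithm.

The closest upper bound is due to Denevi et al. [2]. They treat $K=M$ and obtain $\widetilde O(GV/\sqrt K)$ plus a term that vanishes with $n$. Khodak et al. [3] prove upper and lower bounds of this order for task-averaged regret. Neither work lets the training tasks be smaller than the test task.

Aliakbarpour et al. [4] ask how few samples per task suffice to learn a representation. They settle this for realizable halfspaces, whereas their agnostic guarantee uses order $\epsilon^{-2}$ samples per task for error $\epsilon$. For convex losses in fixed dimension, Theorem 1 gives $\widetilde\Theta(\epsilon^{-1})$.

For estimating a population of scalar Bernoulli parameters, the rates $1/K$ and $1/\sqrt{K\log n}$ were found in [5, 6], and they motivated our question. There the unknown is a single mean. Here it is the minimizer of an arbitrary nonsmooth risk, which need not be a function of finitely many means.

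### A.2 Extrapolation Results under General Convex Losses

Let $\psi(u,z)$ be jointly measurable and real valued. Suppose that every $\psi(\cdot,z)$ is $\mu$-strongly convex on $\mathbb R^d$ for some $\mu>0$, and is $1$-Lipschitz on an open ball $U$. Draw the following independently:

- samples $z_1,z_2,\dots$ from an arbitrary distribution;
- standard exponential weights $\tau_1,\tau_2,\dots$;
- a vector $\xi=\sqrt{2\tau_0}\,Z$, where $\tau_0\sim\mathrm{Gamma}(d+1,1)$ and $Z\sim\mathcal N(0,I_d)$ are independent.

The vector $\xi$ has characteristic function $(1+\|t\|^2)^{-d-1}$, and $\mathbb E\|\xi\|\le2d$. For $\eta\in(0,1]$, define

$$u_k=\operatorname*{argmin}_u\ \sum_{i=1}^k\tau_i\psi(u,z_i)-\eta\langle\xi,u\rangle. \tag{2}$$

This is the weighted bootstrap estimator of [7] with a small linear perturbation.

The extrapolation coefficients come from the classical approximation of a monomial [8, 9]. Fix an integer $1\le J\le K$ and an odd integer $m\ge3$. Let $S$ be a sum of $m$ independent uniform signs, and let $\mathsf T_j$ be the $j$-th Chebyshev polynomial. Set

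$$\sum_{j=1}^Jc_jx^j=\mathbb E\big[\mathsf T_{|S|}(x)\mathbf 1\{|S|\le J\}\big],\qquad h=\lfloor K/J\rfloor. \tag{3}$$

There is no constant term because $S$ is odd.

**Theorem 2.** *Let $\varphi:\mathbb R^d\to[-1,1]$ be measurable and vanish outside $U$.*

*(1) Every real polynomial $f(x)=\sum_{k=1}^Na_kx^k$ satisfies*

$$\Big|\sum_{k=1}^Na_k\,\mathbb E\varphi(u_k)\Big|\le\Big(\frac{(2N)^8}{\eta}\Big)^{d+1}\max_{x\in[0,1]}|f(x)|.$$

*(2) The coefficients in (3) satisfy $\sum_j|c_j|\le e^J$, and for $N=hm$,*

$$\Big|\mathbb E\varphi(u_N)-\sum_{j=1}^Jc_j\,\mathbb E\varphi(u_{jh})\Big|\le\beta:=2\Big(\frac{(2N)^8}{\eta}\Big)^{d+1}e^{-J^2/(2m)}. \tag{4}$$

The proof is in Sec. B.2. The sum in (4) uses at most $K$ samples, yet $\beta$ remains small until $N$ reaches order $KJ/(d\log(K/\eta))$. The coefficients depend on neither the loss nor the data distribution. The bound involves no smoothness constant, no density of the data and no lower bound on $\mu$.

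Jackknife and Richardson corrections usually rely on a smooth bias expansion [10, 11], or concern functions of a finite-dimensional mean [11, 12]. Multilevel estimators handle nonsmooth minimizers, but occasionally draw a sample as large as the target size [13]. This is impossible when every task has only $K$ samples.

Our proof combines the density formula familiar from objective perturbation [14] with a steepest-descent deformation of a Fourier integral [15]. The main observation is that exponential weights admit a contour on which the relevant transform stays close to $[0,1]$, for every distribution. The monotonicity argument that locates this contour resembles one used for free convolutions [16].

### A.3 Statistical Justification: Benefit of the Extrapolated Proximal Update

Theorem 2 allows a first-order method to follow the gradient of an $N$-shot meta-objective while seeing only $K$-shot tasks.

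**Algorithm 1 (extrapolated proximal update).** Choose $\lambda,\eta,J,m$, and take $c_j,h$ from (3). Set $w^1=0$ and $\alpha=B/(2Ge^J\sqrt n)$. For $s=1,\dots,n$:

1. Take the samples $z_1,\dots,z_K$ of task $s$ and draw fresh $\tau_i,\xi$. For $k=h,2h,\dots,Jh$, compute
$$u_k=\operatorname*{argmin}_u\ \sum_{i=1}^k\tau_i\Big[\ell(u,z_i)+\frac\lambda2\|u-w^s\|^2\Big]-3G\eta\langle\xi,u\rangle.$$
2. Set $g^s=\lambda\sum_{j=1}^Jc_j(w^s-u_{jh})\,\mathbf 1\{\|w^s-u_{jh}\|<2G/\lambda\}$.
3. Let $w^{s+1}$ be the projection of $w^s-\alpha g^s$ onto $\{\|w\|\le B\}$.

On the new task, return the ordinary update (1) with prior $\bar w=\frac1n\sum_{s=1}^nw^s$. All inner problems are solved exactly.

**Theorem 3.** *With $N=hm$ and $\beta$ as in (4), Algorithm 1 satisfies*

$$\mathbb E\mathcal L_T(w_T)-\mathrm{OPT}\le\frac{\lambda V^2}2+\frac{G^2}\lambda\Big(\frac4M+\frac1N\Big)+GB\Big(\frac{2e^J}{\sqrt n}+4\beta+\frac{24d\eta}N\Big). \tag{5}$$

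*If instead $g^s=\lambda(w^s-w_{T_s})$ is computed from (1) and $\alpha=B/(G\sqrt n)$, then*

$$\mathbb E\mathcal L_T(w_T)-\mathrm{OPT}\le\frac{\lambda V^2}2+\frac{G^2}\lambda\Big(\frac4M+\frac1K\Big)+\frac{GB}{\sqrt n}. \tag{6}$$

The proof is in Sec. C.2. The second procedure is Meta-MinibatchProx in its online form, with projection and averaging. Bound (6) is essentially that of [2], whose surrogate-objective argument we follow. The new feature of (5) is that $1/K$ is replaced by $1/N$.

### A.4 Lower Bounds for Arbitrary Meta Learners

**Theorem 4.** *Let $d\ge2$, and let $n,K,M\ge1$ be arbitrary. The following bounds hold even if the loss must also be $(G/V)$-smooth.*

*(1) $\mathcal R\ge c\,\Psi_B(K_{\rm eff})$.*

*(2) The minimax excess risk over clustered environments is at least $c\,\Psi_{B'}(K_{\rm eff})$, where $B'=\min\{B,V\sqrt d\}$.*

The proof is in Sec. D.2. The learner need not use a prior or a proximal update, and it may process the training and test samples together. By part (2), when $d$ and $B/V$ are large, the necessary conditions of Sec. A.1 already apply in the smooth, Lipschitz, clustered setting of [1].

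We use moment matching, as in [5, 6]. To obtain the dependence on $d$, we couple scalar moment-matching variables through a linear code. This idea parallels block composition in lower bounds for approximate degree [17].

### A.5 Extension from Prior Learning to Representation Learning

Only the number of adapted parameters enters Theorem 2. Let $\Theta$ be a finite family of meta-parameters, such as priors, regularization strengths or feature networks.

Suppose that each $\theta\in\Theta$ specifies $\psi_\theta$ and $U_\theta$ as in Sec. A.2, and hence estimators $u_k^\theta$. Let $e_\theta(u,z)\in[0,1]$ be any measurable test loss, set to $1$ when $u\notin U_\theta$. Define the $N$-shot test risk $R_N(\theta)=\mathbb E\,e_\theta(u_N^\theta,z)$, where $T\sim\mathcal T$ and $z$ is a fresh sample from $T$.

**Theorem 5.** *Given $n$ tasks with $K+1$ samples each, let $\hat\theta$ minimize the average over tasks of $\sum_jc_j\big(e_\theta(u^\theta_{jh},z_{K+1})-1\big)$. Then, with $N=hm$,*

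$$\mathbb ER_N(\hat\theta)\le\min_{\theta\in\Theta}R_N(\theta)+2\beta+2e^J\sqrt{\frac{2\log(2|\Theta|)}n}.$$

The proof is in Sec. C.3. The result covers the classification error of a convex head on an arbitrary feature network. It also covers the non-convex setting of [1]: if $\ell$ is Lipschitz and $L$-smooth and $\lambda>L$, then $\ell(u,z)+\frac\lambda2\|u-w\|^2$ is strongly convex and can be rescaled to serve as $\psi$.

## B Proof of the Results in Sec. A.2

### B.1 Auxiliary Lemmas

**Lemma 1.** *Let $X$ be a real random variable with $|X|\le1$, and put $\chi(s)=\mathbb E(1-sX)^{-1}$ for $\operatorname{Im}s>0$. For every $\delta\in(0,1/2]$, there is a smooth curve $s(r)=re^{\mathrm i\vartheta(r)}$, $r>0$, along which*

$$\sin\vartheta\ge\delta,\qquad|s'(r)|\le\frac{2(1+r)}\delta,\qquad 0\le\operatorname{Re}\chi\le1,\qquad|\operatorname{Im}\chi|\le\delta.$$

*Proof.* For $s=re^{\mathrm i\vartheta}$ with $\vartheta\in(0,\pi)$, write

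$$Y=rX,\qquad Q=|1-sX|^2=1-2Y\cos\vartheta+Y^2,\qquad q=\mathbb E\frac YQ.$$

Direct calculation gives

$$\operatorname{Im}\chi=q\sin\vartheta,\qquad\operatorname{Re}\chi=\mathbb E\frac1Q-q\cos\vartheta,\qquad1-\operatorname{Re}\chi=\mathbb E\frac{Y^2}Q-q\cos\vartheta. \tag{7}$$

Consider $\Phi(r,\vartheta)=q+\delta\cot\vartheta$. It is smooth, and

$$-\partial_\vartheta\Phi=2\sin\vartheta\ \mathbb E\frac{Y^2}{Q^2}+\frac\delta{\sin^2\vartheta}>0.$$

If $\cos\vartheta\ge0$ and $Y<0$, then $Q\ge1+Y^2$. Hence $q\ge-1/2$ for $\vartheta\le\pi/2$, and symmetrically $q\le1/2$ for $\vartheta\ge\pi/2$. Thus $\Phi(r,\cdot)$ decreases from $+\infty$ to $-\infty$. Let $\vartheta(r)$ be its unique zero, which is smooth by the implicit function theorem.

On this curve, $\operatorname{Im}\chi=-\delta\cos\vartheta$ and $-q\cos\vartheta=\delta\cos^2\vartheta/\sin\vartheta\ge0$. So (7) gives both claims about $\chi$. Adding the last two identities in (7) yields $\sin\vartheta\ge2\delta\cos^2\vartheta$. This forces $\sin\vartheta\ge\delta$, since otherwise $\cos^2\vartheta>3/4$.

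Finally,

$$|r\,\partial_r\Phi|=\Big|\mathbb E\frac{Y(1-Y^2)}{Q^2}\Big|\overset{①}{=}\Big|q+2\,\mathbb E\frac{Y^2(\cos\vartheta-Y)}{Q^2}\Big|\overset{②}{\le}\frac\delta{\sin\vartheta}+2(1+r)\,\mathbb E\frac{Y^2}{Q^2}\le\frac{1+r}{\sin\vartheta}\,|\partial_\vartheta\Phi|,$$

where ① uses $1-Y^2=Q+2Y(\cos\vartheta-Y)$, and ② uses $q=-\delta\cot\vartheta$ and $|Y|\le r$. Therefore $r|\vartheta'|\le(1+r)/\delta$, and $|s'|\le1+r|\vartheta'|\le2(1+r)/\delta$. □

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $N$. Put $\|f\|=\max_{[0,1]}|f|$ and $\delta=1/(2N^2)$. If $x\in\mathbb C$ is within distance $\delta$ of $[0,1]$, then $|f^{(j)}(x)|\le e\,\delta^{-j}\|f\|$ for all $j\ge0$.*

*Proof.* Markov's inequality for polynomials states that $\|f'\|\le2N^2\|f\|$. Hence $\|f^{(l)}\|\le\delta^{-l}\|f\|$ for every $l$. Expanding $f^{(j)}$ at the point of $[0,1]$ nearest to $x$ gives

$$|f^{(j)}(x)|\le\sum_{l\ge0}\frac{\delta^l}{l!}\,\delta^{-j-l}\|f\|=e\,\delta^{-j}\|f\|.\qquad□$$

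### B.2 Proof of Theorem 2

*Proof.* **Step 1: reduction to smooth losses.** Part (1) bounds the total variation on the open set $U$ of a finite signed measure. It therefore suffices to consider continuous $\varphi$ with compact support $U_0\subset U$.

Convolve each $\psi(\cdot,z)$ with a smooth probability density supported in a small ball around the origin. The resulting functions are smooth and $\mu$-strongly convex. On $U_0$, their gradients have norm at most $1$ and their Hessians are bounded uniformly in $z$.

As the radius tends to zero, the objectives in (2) converge locally uniformly. By strong convexity their minimizers converge, and so does $\mathbb E\varphi(u_k)$. The claimed bound does not depend on the radius, so we may assume these smoothness properties.

**Step 2: a formula for the density.** Write $g_i=\nabla\psi(u,z_i)$ and $H_i=\nabla^2\psi(u,z_i)$. The map $u\mapsto\sum_{i\le k}\tau_ig_i$ is a diffeomorphism of $\mathbb R^d$ that sends $u_k$ to $\eta\xi$. By a change of variables and Fourier inversion for the density of $\eta\xi$, the density of $u_k$ on $U_0$ is

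$$\rho_k(u)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\mathbb E\big[e^{\mathrm i\sum_{i\le k}\tau_i\langle t,g_i\rangle}\det\sum_{i\le k}\tau_iH_i\big]}{(1+\eta^2\|t\|^2)^{d+1}}\,dt. \tag{8}$$

The integral and the expectation converge absolutely.

Expand $\det\sum_iy_iH_i=\sum_{|\nu|=d}C_\nu y^\nu$. The coefficient $C_\nu$ depends only on those $H_i$ with $\nu_i>0$. It is nonnegative, as one sees by writing each $H_i$ as a sum of positive semidefinite rank-one matrices and applying the Cauchy–Binet formula.

Fix $u\in U_0$ and a unit vector $\omega$. Put $X_i=\langle\omega,g_i\rangle\in[-1,1]$ and $\chi(s)=\mathbb E(1-sX_1)^{-1}$. For imaginary $s$, real $x$ and an integer $l\ge0$, we have $\mathbb E[\tau_1^le^{s\tau_1x}]=l!\,(1-sx)^{-l-1}$. Grouping the monomials by the size $j$ of their support gives

$$\mathbb E\Big[e^{s\sum_{i\le k}\tau_iX_i}\det\sum_{i\le k}\tau_iH_i\Big]=\sum_{j=1}^{\min(d,k)}\binom kj\chi(s)^{k-j}W_j(s),$$

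where

$$W_j(s)=\sum_{\substack{\nu_1,\dots,\nu_j\ge1\\|\nu|=d}}\mathbb E\Big[C_\nu\prod_{l=1}^j\frac{\nu_l!}{(1-sX_l)^{\nu_l+1}}\Big]$$

does not depend on $k$. Substitute $t=r\omega$ and $s=\mathrm ir$ in (8), and sum over $k$:

$$\sum_ka_k\rho_k(u)=\frac1{(2\pi\mathrm i)^d}\int_{\mathbb S^{d-1}}\int_0^{\mathrm i\infty}\frac{s^{d-1}}{(1-\eta^2s^2)^{d+1}}\sum_{j=1}^d\frac{f^{(j)}(\chi(s))}{j!}W_j(s)\,ds\,d\omega. \tag{9}$$

**Step 3: moving the contour.** The inner integrand is holomorphic in the upper half-plane. Let $\delta=1/(2N^2)$. If $s=re^{\mathrm i\vartheta}$ and $\sin\vartheta\ge\delta$, then

$$|1-sx|\ge\delta\quad(x\in\mathbb R),\qquad|1-\eta^2s^2|\ge\delta(1+\eta^2r^2).$$

The second inequality follows from $|1-\eta^2s^2|^2=(1+\eta^2r^2)^2-4\eta^2r^2\cos^2\vartheta$. In this sector $|\chi|\le1/\delta$. Moreover, since $C_\nu\ge0$ and $\mathbb E\tau_1^l=l!$,

$$|W_j(s)|\le\delta^{-2d}A_j(u),\qquad A_j(u):=\mathbb E\det\sum_{l\le j}\tau_lH_l.$$

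So the integrand is $O\big(r^{d-1}(1+\eta^2r^2)^{-d-1}\big)$ uniformly in the sector, and its integrals over circular arcs there vanish as $r\to0$ and as $r\to\infty$. By Cauchy's theorem, for each $(u,\omega)$ we may replace the imaginary ray by the curve of Lemma 1.

On that curve, Lemma 2 gives $|f^{(j)}(\chi)|\le e\delta^{-d}\|f\|$ for $j\le d$. Also,

$$\int_0^\infty\frac{r^{d-1}(1+r)}{(1+\eta^2r^2)^{d+1}}\,dr\le\eta^{-d-1}\Big(\int_0^12r^{d-1}dr+\int_1^\infty2r^{-d-2}dr\Big)\le\frac4d\,\eta^{-d-1}.$$

Let $\kappa_d$ be the volume of the unit ball, so that the sphere has measure $d\kappa_d$. Combining these estimates with $|s'(r)|\le2(1+r)/\delta$ gives

$$\Big|\sum_ka_k\rho_k(u)\Big|\le\frac{8e\,\kappa_d}{(2\pi)^d}\,\delta^{-4d-2}\eta^{-d-1}\|f\|\sum_{j=1}^d\frac{A_j(u)}{j!}. \tag{10}$$

**Step 4: integrating out the Hessians.** The map $u\mapsto\sum_{l\le j}\tau_lg_l$ is injective and sends $U_0$ into the ball of radius $\sum_{l\le j}\tau_l$. Hence, for $j\le d$,

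$$\int_{U_0}A_j(u)\,du\le\kappa_d\,\mathbb E\Big(\sum_{l\le j}\tau_l\Big)^d=\kappa_d\,j(j+1)\cdots(j+d-1)\le\kappa_d(2d)^d.$$

This estimate removes all dependence on smoothness. Using $\kappa_d^2\le(2\pi e/d)^d$ and $\sum_{j\ge1}1/j!\le2$ in (10), we obtain

$$\int_{U_0}\Big|\sum_ka_k\rho_k\Big|\le16e(2e)^d\delta^{-4d-2}\eta^{-d-1}\|f\|=8\delta^2\Big(\frac{32eN^8}\eta\Big)^{d+1}\|f\|\le\Big(\frac{(2N)^8}\eta\Big)^{d+1}\|f\|.$$

This proves part (1).

**Step 5: the coefficients.** Since $\cos^m\vartheta=\mathbb E\cos(S\vartheta)$, we have $x^m=\mathbb E\,\mathsf T_{|S|}(x)$. By Hoeffding's inequality,

$$\max_{x\in[0,1]}\Big|x^m-\sum_jc_jx^j\Big|\le\mathbb P(|S|>J)\le2e^{-J^2/(2m)}.$$

The polynomial $f(x)=x^{hm}-\sum_jc_jx^{hj}$ has degree at most $N=hm$, because $|S|\le m$. Applying part (1) to it proves (4).

Finally, the recurrence $\mathsf T_{j+1}=2x\mathsf T_j-\mathsf T_{j-1}$ and the inequality $2e+1\le e^2$ show that the absolute values of the coefficients of $\mathsf T_j$ sum to at most $e^j$. Thus $\sum_j|c_j|\le e^J$. □

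## C Proof of the Results in Secs. A.3 and A.5

### C.1 Auxiliary Lemma

Let $(t_1,\dots,t_N)$ be exchangeable nonnegative weights that sum to $1$ and are independent of the task and its samples. Define

$$F(w)=\mathbb E_T\min_u\Big\{\mathcal L_T(u)+\frac\lambda2\|u-w\|^2\Big\},\qquad\widetilde F(w)=\mathbb E\min_u\Big\{\sum_{i=1}^Nt_i\ell(u,z_i)+\frac\lambda2\|u-w\|^2\Big\},$$

and let $u^0$ be the minimizer in the second expression.

**Lemma 3.** *The function $\widetilde F$ is convex, $\nabla\widetilde F(w)=\lambda\mathbb E(w-u^0)$, and $\|w-u^0\|\le G/\lambda$. Moreover,*

$$F(w)-\frac{G^2}{2\lambda}\,\mathbb E\sum_it_i^2\le\widetilde F(w)\le F(w). \tag{11}$$

*For a fixed prior $w$, the $M$-shot update (1) satisfies $\mathbb E\mathcal L_T(w_T)\le F(w)+4G^2/(\lambda M)$.*

*Proof.* The first assertions are the standard properties of the Moreau envelope of a convex $G$-Lipschitz function, followed by differentiation under the expectation. The upper bound in (11) holds because an expected minimum is at most the minimum of the expectation.

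For the lower bound we may assume that $\ell$ is differentiable, since mollification approximates it uniformly. Fix $T$, let $u^*$ attain the minimum in $F$, and put $g_i=\nabla\ell(u^*,z_i)$. Then $\mathbb Eg_i=\lambda(w-u^*)$, so the weighted objective has gradient $\sum_it_i(g_i-\mathbb Eg_i)$ at $u^*$. By strong convexity, its minimum is at least its value at $u^*$ minus

$$\frac1{2\lambda}\Big\|\sum_it_i(g_i-\mathbb Eg_i)\Big\|^2.$$

Taking expectations proves (11).

For the last assertion we use the stability bound for convex $G$-Lipschitz losses [18, Corollary 13.6]:

$$\mathbb E\big[\mathcal L_T(w_T)-\mathcal L_{D_T}(w_T)\big]\le\frac{4G^2}{\lambda M}.$$

The upper bound in (11), with uniform weights, gives $\mathbb E\mathcal L_{D_T}(w_T)\le F(w)$. □

### C.2 Proof of Theorem 3

*Proof.* Take $t_i=\tau_i/\sum_{l\le N}\tau_l$, so that $\mathbb E\sum_it_i^2=2/(N+1)$. Condition on $w^s=w$, and set

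$$U=\{u:\|u-w\|<2G/\lambda\},\qquad\varphi(u)=\lambda(w-u)\mathbf 1_U(u).$$

The function $\psi(u,z)=\frac1{3G}\big[\ell(u,z)+\frac\lambda2\|u-w\|^2\big]$ meets the assumptions of Theorem 2, and $\|\varphi\|\le2G$. Apply that theorem to every task and every one-dimensional projection of $\varphi$. This gives

$$\|g^s\|\le2Ge^J,\qquad\|\mathbb Eg^s-\mathbb E\varphi(u_N)\|\le2G\beta.$$

Next we remove the perturbation:

$$\mathbb E\|\varphi(u_N)-\lambda(w-u^0)\|\overset{①}{\le}\lambda\,\mathbb E\|u_N-u^0\|\overset{②}{\le}\mathbb E\frac{3G\eta\|\xi\|}{\sum_{i\le N}\tau_i}\le\frac{6Gd\eta}{N-1}.$$

In ① the two integrands are equal when $u_N\in U$. Otherwise, $\lambda\|w-u^0\|\le G\le\lambda\|u_N-u^0\|$. Step ② is strong convexity. Consequently,

$$\|\mathbb Eg^s-\nabla\widetilde F(w)\|\le\varepsilon:=2G\beta+12Gd\eta/N.$$

Now fix any $w$ with $\|w\|\le B$. Nonexpansiveness of the projection gives

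$$2\alpha\langle g^s,w^s-w\rangle\le\|w^s-w\|^2-\|w^{s+1}-w\|^2+\alpha^2\|g^s\|^2.$$

Sum over $s$, take expectations, and use convexity together with $\|w^s-w\|\le2B$. We obtain

$$\mathbb E\widetilde F(\bar w)-\widetilde F(w)\le\frac{2GBe^J}{\sqrt n}+2B\varepsilon.$$

Since $\bar w$ is independent of the new task, Lemma 3 yields

$$\mathbb E\mathcal L_T(w_T)\le F(w)+\frac{G^2}\lambda\Big(\frac4M+\frac1N\Big)+\frac{2GBe^J}{\sqrt n}+2B\varepsilon.$$

Every pair $(w,u_T)$ feasible for $\mathrm{OPT}$ satisfies $F(w)\le\mathbb E\mathcal L_T(u_T)+\lambda V^2/2$. Taking the infimum proves (5).

For (6), repeat the argument with $K$ uniform weights. In that case $g^s$ is unbiased and has norm at most $G$. □

### C.3 Proof of Theorem 5

*Proof.* Let $\widehat R(\theta)$ be the average being minimized. Condition on the task and on $z_{K+1}$, and apply (4) to $\varphi=e_\theta(\cdot,z_{K+1})-1$. This shows that $|\mathbb E\widehat R(\theta)+1-R_N(\theta)|\le\beta$.

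Each task contributes a term in $[-e^J,e^J]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\max_\theta|\widehat R(\theta)-\mathbb E\widehat R(\theta)|\le e^J\sqrt{2\log(2|\Theta|)/n}.$$

The excess risk of $\hat\theta$ is at most $2\max_\theta|\widehat R(\theta)+1-R_N(\theta)|$, which proves the claim. □

## D Proof of the Results in Secs. A.4 and A.1

### D.1 Auxiliary Lemmas

Auxiliary symbols in this section are independent of those in Secs. B and C.

**Lemma 4.** *There is an absolute constant $A\ge1$ such that, for each integer $r\ge0$, some random variable $\zeta$ satisfies*

$$\mathbb P(\zeta\ne1)\le10^{-3},\qquad|\zeta|\le A(r+1),\qquad\mathbb E\zeta^2\le A,\qquad\mathbb E\zeta^{2j-1}=0\quad(1\le j\le r).$$

*For $r=0$ we take $\zeta\equiv1$.*

*Proof.* Let $r\ge1$, $\epsilon=10^{-5}$ and $\mathcal X=\{\frac12,\frac32\}\cup\{1,\dots,r+1\}$. If $f$ is an odd polynomial of degree less than $2r$, Lagrange interpolation of $f(x)/x$ in the variable $x^2$ gives

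$$f(\epsilon)=\sum_{x\in\mathcal X}a_xf(x),\qquad a_x=\frac\epsilon x\prod_{y\in\mathcal X\setminus\{x\}}\frac{\epsilon^2-y^2}{x^2-y^2}.$$

Thus $|a_x|\le\frac\epsilon x\prod_{y\ne x}|1-x^2/y^2|^{-1}$.

By Euler's product for the sine, the product of $|1-x^2/y^2|$ over all positive integers $y\ne x$ equals $1/2$ for integer $x$ and $1/(\pi x)$ for half-integer $x$. Omitting the factors with $y>r+1$ only increases it. For integer $x$, the two half-integer nodes contribute a factor at least $3x^2\cdot x^2/6$. For half-integer $x$, the other half-integer node contributes at least $8/9$.

Hence $|a_x|\le4\epsilon/x^5$ at the integers, and $|a_x|\le4\epsilon$ at the other two nodes. In particular, $\sum_x|a_x|\le13\epsilon$ and $\sum_x|a_x|x^2\le15\epsilon$.

Put mass $1$ at the point $1$ and mass $|a_x|$ at $-\operatorname{sign}(a_x)\,x/\epsilon$. Normalize to obtain the law of $\zeta$. The interpolation identity gives $\mathbb Ef(\epsilon\zeta)=0$, and the remaining claims hold with $A=2\cdot10^6$. □

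**Lemma 5.** *For every $p\ge1$ there is a subgroup $\mathcal C\subset\{\pm1\}^p$ with the following properties.*

*(1) If $\sigma$ is uniform on a coset of $\mathcal C$, then $\mathbb E\prod_{j\in O}\sigma_j=0$ whenever $0<|O|\le p/10$.*

*(2) For each integer $0\le t\le t_*:=\lfloor p/10\rfloor+1$, some coset has Hamming distance exactly $t$ from $\mathcal C$.*

*Proof.* We use the Gilbert–Varshamov argument. Identify the cube with $\mathbb F_2^p$. Choose a maximal subspace $\mathcal C^\perp$ whose nonzero vectors have weight greater than $p/10$, and let $\mathcal C$ be its dual. Character orthogonality gives (1).

A Hamming ball of radius $p/10$ has at most $2^{0.47p}$ points. By maximality, such balls around $\mathcal C^\perp$ cover the cube, so $|\mathcal C|=2^p/|\mathcal C^\perp|\le2^{0.47p}$. The balls around $\mathcal C$ therefore do not cover the cube. A shortest path from an uncovered point to $\mathcal C$ passes through all the distances in (2). □

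Fix $p,r$ and scales $\delta,\Delta>0$. Let $\pi_t$ be the law of $\theta=\delta(\sigma_j\zeta_j)_{j\le p}$. Here $\sigma$ is uniform on a fixed coset at distance $t$, and the $\zeta_j$ are independent copies of $\zeta$, independent of $\sigma$. Put

$$D=\frac{(2r+1)p}{10},\qquad a=A(r+1)\delta,\qquad\gamma(\theta)=\frac\Delta p\max_{\sigma'\in\mathcal C}\Big\|\frac\theta\delta+\sigma'\Big\|_1.$$

Note that $\|\theta\|_\infty\le a$. When $a\le1$, an *observation of $\theta$* is a pair $(I,\varsigma)$, where $I$ is uniform on $\{1,\dots,p\}$ and $\varsigma\in\{\pm1\}$ has conditional mean $\theta_I$.

**Lemma 6.** *(1) Suppose $a\le1$ and $a^2\le D/(e^3K)$. Draw $\theta\sim\pi_t$, followed by $K$ independent observations of it. The laws of these observations for any two values of $t$ have total variation distance at most $2e^{-D}$. They coincide if $D\ge K$.*

*(2) Let $\bar A=1+\mathbb E\max\{|\zeta|,1\}$. Under $\pi_t$,*

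$$\gamma(\theta)/\Delta=\bar A-2t/p+\mathrm{err},\qquad|\mathbb E\,\mathrm{err}|\le0.002,\qquad\mathbb P(|\mathrm{err}|>1/80)\le C/p.$$

*If $r=0$, then $\mathrm{err}=0$. Moreover, $\mathbb E\gamma^2\le C\Delta^2$, and both $\gamma/\Delta$ and $\bar A$ are at most $2a/\delta$.*

*Proof.* (1) Consider a monomial in $\theta$, and let $O$ be the set of coordinates with odd exponent. If $O$ is empty, its expectation does not depend on $t$. Otherwise, by Lemmas 4 and 5, its expectation vanishes unless $|O|>p/10$ and every exponent in $O$ is at least $2r+1$. Thus all moments of degree at most $D$ agree across the priors.

Relative to the uniform law, the observations have density

$$\sum_{S\subset\{1,\dots,K\}}\Big(\prod_{i\in S}\varsigma_i\Big)\,\mathbb E_{\pi_t}\prod_{i\in S}\theta_{I_i}.$$

The summands are orthogonal. Hence the squared $L^2$ distance between two such densities is at most

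$$4\sum_{D<l\le K}\binom Kla^{2l}\le4\sum_{D<l\le K}\Big(\frac{eKa^2}l\Big)^l\le4\sum_{D<l\le K}e^{-2l}.$$

Both claims follow from the Cauchy–Schwarz inequality.

(2) Let $\operatorname{clip}$ denote projection onto $[-1,1]$. The identity $|x\pm1|=\max\{|x|,1\}\pm\operatorname{clip}(x)$ gives

$$\frac{\gamma(\theta)}\Delta=\frac1p\sum_j\max\{|\zeta_j|,1\}+\frac1p\max_{\sigma'\in\mathcal C}\sum_j\sigma_j'\sigma_j\operatorname{clip}(\zeta_j).$$

The last term differs from $1-2t/p$ by at most $\frac2p\#\{j:\zeta_j\ne1\}$. The assertions about $\mathrm{err}$ follow from Lemma 4 and Chebyshev's inequality. The remaining ones follow from $\gamma/\Delta\le\frac1p\sum_j(|\zeta_j|+1)$ and $\max\{|\zeta|,1\}\le a/\delta$. □

We also use an elementary consequence of Pinsker's inequality. Let $P_x$ be the law of a sign with mean $x$. For $|x|,|x'|\le1/2$, we have $\mathrm{KL}(P_x\|P_{x'})\le\frac43(x-x')^2$, and so

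$$\mathrm{TV}(P_x^{\otimes M},P_{x'}^{\otimes M})\le|x-x'|\sqrt M. \tag{12}$$

### D.2 Proof of Theorem 4

*Proof.* By rescaling the loss, we may assume $G=4$. It suffices to prove a separate lower bound for each of the two terms in $\Psi$.

**Step 1: the losses.** Given a nonnegative convex function $\Gamma_0$ on $\mathbb R^d$, define

$$\Gamma(v)=\Gamma_0(v)+\frac V8\|v\|^2,\qquad\ell(u,z)=\max_{\|v'\|\le2}\{\langle v',u\rangle-\Gamma(v')\}-\langle z,u\rangle.$$

For $\|z\|\le\sqrt2$, this loss is convex and $4$-Lipschitz. It is $(4/V)$-smooth because $\Gamma$ is $(V/4)$-strongly convex. A task with mean $\mathbb Ez=v$ has a risk $\mathcal L_v$ that is affine in $v$, and

$$\mathcal L_v(u)\ge-\Gamma(v),\qquad\text{with equality for }u\in\partial\Gamma(v). \tag{13}$$

In particular, at every $u$, the excess risks of two tasks with means $v_+$ and $v_-$ sum to at least

$$\Gamma_0(v_+)+\Gamma_0(v_-)-2\Gamma_0\Big(\frac{v_++v_-}2\Big). \tag{14}$$

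**Step 2: the term $V/\sqrt M$.** Take $\Gamma_0(v)=\frac V2|v_1|$ and $z=\pm e_1$. Let the environment be uniform on the two tasks with means $\pm e_1/(4\sqrt M)$. By (13), it is clustered around $0$. The training data are independent of the new task.

By (12), the two laws of the test sample have total variation distance at most $1/2$. By (14), the two excess risks sum to at least $V/(4\sqrt M)$. Integrating over the common part of the two laws shows that the expected excess risk is at least $V/(16\sqrt M)$.

**Step 3: parameters and tasks for the second term.** We will fix a large absolute constant $C_1\ge2$, and then a small one $c_1$. Put

$$J_0=\min\{K,\log(en)\},\qquad p=\min\{d-1,\lceil10C_1J_0\rceil\}.$$

Let $r\ge0$ be the least integer for which $D=(2r+1)p/10\ge C_1J_0$. Then $(r+1)p\le20C_1J_0$ and $KJ_0/p\le2K_{\rm eff}$. For a radius $R\in[V,B]$ specified below, set

$$\Delta=c_1\min\Big\{\frac V{\sqrt{K_{\rm eff}}},\frac R{\sqrt M}\Big\},\qquad\delta=\frac{2\sqrt p\,\Delta}V.$$

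These choices give $a\le40\sqrt2\,AC_1c_1\sqrt{J_0/K}$. For small $c_1$ we therefore have $a^2\le J_0/(e^3K)$. In particular, $a\le1/4$, Lemma 6 applies, and $\gamma(\theta)$ and $\Delta\bar A$ are at most $V/4$.

For $0\le b\le V/2$, the task $(\theta,b)$ generates

$$z=(z_0,\varsigma e_I,0)\in\mathbb R\times\mathbb R^p\times\mathbb R^{d-p-1},$$

where $(I,\varsigma)$ is an observation of $\theta$ and $z_0$ is an independent sign with mean $-b/R$. Its mean is $v=(-b/R,\theta/p,0)$, which has norm at most $1$. Writing $v=(v_x,v_y,v_{\rm rest})$, choose

$$\Gamma_0(v)=\big(\gamma(pv_y)+Rv_x\big)_+.$$

At the mean of the task this equals $(\gamma(\theta)-b)_+$. The function $v_y\mapsto\gamma(pv_y)$ is convex and $(V/2)$-Lipschitz.

In each pair of environments below, one is obtained from the other by changing the prior $\pi_t$ within mixture components on which $b$ is constant. By Lemma 6, the two laws of the complete training data coincide if $J_0=K$, and otherwise have total variation distance at most $2ne^{-D}$. In both cases the distance is at most

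$$\epsilon_0:=2e^{-C_1}. \tag{15}$$

**Step 4: proof of part (1).** Take $R=B$, $\pi_+=\pi_0$, $\pi_-=\pi_{t_*}$ and $\bar\pi=(\pi_++\pi_-)/2$. The environment $\mathcal T_\pm$ chooses between two options with equal probability:

- draw $\theta\sim\pi_\pm$ and set $b=0$;
- draw $\theta\sim\bar\pi$ and set $b=2\gamma(\theta)$.

Since $\mathcal L_v(0)\le0$, we have $\mathrm{OPT}(\mathcal T_-)\le0$. For $\mathcal T_+$, use the prior $(R,0,0)$ and $u_T=(R,y,0)$, where $y$ is a subgradient of $\gamma(p\,\cdot)$ at $\theta/p$. Then $\|y\|\le V/2$, and $\Gamma(v')\ge\gamma(\theta)-b+\langle u_T,v'-v\rangle$ for all $v'$. Hence $\mathcal L_v(u_T)\le b-\gamma(\theta)$. By Lemma 6,

$$\mathrm{OPT}(\mathcal T_+)\le-\tfrac14\big(\mathbb E_{\pi_+}\gamma-\mathbb E_{\pi_-}\gamma\big)\le-\Delta/24. \tag{16}$$

Choose one of the two environments uniformly at random, and also reveal the new task's $\theta$ to the learner. Let $\hat v$ and $\hat b$ be the conditional means of $v$ and $b$ given all the learner's information. The risks grow linearly at infinity, so we may assume $\mathbb E\|\hat u\|<\infty$. By affinity in $v$, (13) and Jensen's inequality,

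$$\mathbb E\mathcal L_v(\hat u)\ge-\mathbb E\Gamma(\hat v)\ge-\mathbb E(\gamma-\hat b)_+-\frac V8\mathbb E\|v\|^2.$$

Lemmas 4 and 6 give $V\,\mathbb E\|v\|^2\le C\Delta^2/V\le Cc_1\Delta$.

To bound the other term, let $\mathbb I=\mathbf 1\{\gamma>\hat b\}$, so that $\mathbb E(\gamma-\hat b)_+=\mathbb E[\mathbb I(\gamma-b)]$. Let $\iota(\theta)$ be the expectation of $\mathbb I$ when the training data come from $\mathcal T_+$ and the new task is $(\theta,0)$. By (12) and (15),

$$\big|\mathbb E[\mathbb I\mid\text{environment},\theta,b]-\iota(\theta)\big|\le\epsilon_0+2\gamma(\theta)\sqrt M/R.$$

After averaging over the environment, the conditional law of $b$ given $\theta$ is uniform on $\{0,2\gamma(\theta)\}$. Hence $\mathbb E[\iota(\theta)(\gamma-b)]=0$. Since $|\gamma-b|=\gamma$, it follows that

$$\mathbb E(\gamma-\hat b)_+\le\epsilon_0\,\mathbb E\gamma+\frac{2\sqrt M}R\,\mathbb E\gamma^2\le C(\epsilon_0+c_1)\Delta.$$

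The constants $C$ here depend only on $A$. Taking $C_1$ large and then $c_1$ small gives $\mathbb E\mathcal L_v(\hat u)\ge-\Delta/96$. By (16), the average of the two benchmarks is at most $-\Delta/48$. One environment therefore has excess risk at least $\Delta/96$. Together with Step 2, this proves part (1).

**Step 5: proof of part (2).** If $d$ is below a fixed absolute constant, Step 2 already proves the claim. We may therefore assume that $d$ is large.

If $r=0$, take $R=B$. If $r\ge1$, then $p=d-1$, and we take $R=\min\{B,c_2V\sqrt p\}$ for a small absolute constant $c_2$. In both cases $p\ge20$, $R\ge V$ and $R\ge cB'$. Put

$$t=\lfloor p/20\rfloor\ge p/40,\qquad b_1=\Delta(\bar A-t/p),\qquad b_2=\Delta(\bar A-3t/p),$$

and define the mixtures

$$\mathcal T_+=\tfrac12(\pi_0,b_1)+\tfrac12(\pi_t,b_2),\qquad\mathcal T_-=\tfrac12(\pi_t,b_1)+\tfrac12(\pi_{2t},b_2).$$

Call $\theta$ *good* for its prior if $|\mathrm{err}|\le1/80$. This always holds when $r=0$, and otherwise fails with probability at most $C/p\le1/2$. For good $\theta$, we have $\pm(\gamma-b)\ge\Delta/80$ in $\mathcal T_\pm$.

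We check that both environments are clustered. By (13), every task has a minimizer of the form

$$\mathbf 1\{\gamma>b\}\,(R,y,0)+\frac V4v,\qquad\|y\|\le V/2.$$

Take the prior $(R,0,0)$ in $\mathcal T_+$ and the prior $0$ in $\mathcal T_-$. The minimizer is within $3V/4$ of the prior for good $\theta$, and is always within $2R$. Its mean squared distance is thus at most $\frac9{16}V^2+4R^2\,\mathbb P(\theta\text{ is not good})$, which is at most $V^2$ for small $c_2$.

In each environment, the new task comes from the component with prior $\pi_t$ with probability $1/2$. Fix a good $\theta$ in that component. The task is $(\theta,b_2)$ in $\mathcal T_+$ and $(\theta,b_1)$ in $\mathcal T_-$. By (14), the two excess risks sum to at least

$$\min\{\gamma-b_2,\ b_1-\gamma\}\ge\Delta/80.$$

By (12) and (15), the two laws of the learner's data have total variation distance at most $\epsilon_0+\Delta\sqrt M/R\le1/2$. Integrating over their common part, and then over good $\theta$, shows that one environment has excess risk at least $c\Delta$. Together with Step 2, this proves part (2). □

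### D.3 Proof of Theorem 1

*Proof.* The lower bound is Theorem 4(1). For the upper bound, the learner chooses among three procedures using the known parameters.

First, it may ignore the training tasks and use the prior $0$. Every feasible comparator has $\mathbb E\|u_T\|^2\le4B^2$. Lemma 3 with $\lambda=G/(B\sqrt M)$ gives excess risk at most $CGB/\sqrt M$.

Second, it may use Meta-MinibatchProx. The assumption on $n$ gives $B/\sqrt n\le B/n^{1/4}\le V/\sqrt M$. Optimizing $\lambda$ in (6) yields $CGV(M^{-1/2}+K^{-1/2})$. Let $J_0=\min\{K,\log(en)\}$. If $J_0\le600d\Lambda$, then $K_{\rm eff}/\Lambda\le600K$, and these two procedures prove the theorem.

Otherwise, the learner may run Algorithm 1 with

$$J=\min\{K,\lfloor\tfrac14\log n\rfloor\},\qquad\eta=\frac V{dB},\qquad m=\text{the largest odd integer}\le\frac{J^2}{72d\Lambda}.$$

Then $J\ge J_0/8\ge75d\Lambda$, so $m\ge J^2/(144d\Lambda)\ge3$. Since $h\ge K/(2J)$,

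$$cK_{\rm eff}/\Lambda\le N=hm\le K^2.$$

Also $d\le K$, so $\log\big((2N)^8/\eta\big)\le17\Lambda$. Therefore

$$\beta\le2e^{34d\Lambda-36d\Lambda}\le\frac V{KB}\le\frac V{B\sqrt N},\qquad\frac{Be^J}{\sqrt n}\le\frac B{n^{1/4}}\le\frac V{\sqrt M}.$$

With $\lambda=(G/V)\sqrt{1/M+1/N}$, the right-hand side of (5) is at most

$$CGV\Big(\frac1{\sqrt M}+\sqrt{\frac\Lambda{K_{\rm eff}}}\Big).$$

The best of the three procedures satisfies the claimed upper bound. □
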